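# Model predictive control and superquantile forecast curves for selling inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictive control usually replaces future random prices by their mean. We ask how much of the resulting loss could be avoided by a different deterministic forecast. We study the undiscounted sale of one product at independent prices with a known common distribution, with no purchasing and a marginal storage cost that increases from zero. The forecast curve is fixed in advance, and performance is the expected gain over immediate liquidation, whose optimal value is assumed finite.

Forecasting the price $k$ periods ahead by the mean of the top $1/k$ of the distribution always earns at least half of the optimal gain. No curve guarantees more, even if it is tailored to the storage cost and initial stock. The same curve earns at least $77/81$ of the optimal gain when the marginal cost is convex. For quadratic cost and ample stock it earns at least $63/64$, with equality for some distribution. We also find the exact worst case for each planning horizon, given a lower bound on the probability of the highest price.

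## 1 Introduction

A merchant who holds stock $x$, sees a price $p$ and cannot buy more faces the recursion

$$V(x,p)=\min_{0\le u\le x}\{-pu+C(x-u)+\mathbb E[V(x-u,q)]\},\tag{1}$$

where $C$ is the storage cost and $q$ is the next price. Keehan, Philpott, and Anderson (n.d.) use (1) to compare Stochastic Dynamic Programming (SDP) with Model Predictive Control (MPC), in which $q$ is replaced by its mean. The two policies agree if purchasing is permitted. Without purchasing, MPC keeps too little stock, and they interpret it as a distributionally robust form of SDP. Keehan, Philpott, and Anderson (2025) develop this interpretation using mean-constrained ambiguity sets.

Two simplifications are combined in this version of MPC: the plan is deterministic, and the forecast is the mean. We separate them. *If MPC may use any fixed curve of price forecasts, how close can it come to SDP, and which curve should it use?*

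Deliberately distorting a forecast is an established idea. The closest work is that of Wu, Wang, and Qin (2012), who adjust forward prices so that a deterministic storage heuristic accounts for option values, and test it on natural gas data. Secomandi (2015) analyses the benefit of reoptimising the unadjusted heuristic. Anand et al. (2024) characterise the state-dependent predictive models under which MPC is exactly optimal. Homem-de-Mello et al. (2024) find optimal single scenarios for a class of two-stage problems, and Peršak and Anjos (2024) train forecasts for multistage decisions. We know of no earlier result that determines the fraction of the optimal gain that fixed forecast curves can guarantee in (1).

### 1.1 The model

Prices $q_1,q_2,\dots$ are independent copies of a nonnegative, nonconstant random variable $q$ with finite mean $\mu$. The cost $C$ is strictly convex with derivative $c$, and $C(0)=c(0)=0$. Starting from $x_0=x>0$, a policy chooses $x_n\in[0,x_{n-1}]$ after seeing $q_n$. Its *gain* is its expected profit less that of immediate liquidation,

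$$\Gamma=\mathbb E\Big[\sum_{n\ge1}q_n(x_{n-1}-x_n)\Big]-\mathbb E\Big[\sum_{n\ge1}C(x_n)\Big]-\mu x.$$

We set $\Gamma=-\infty$ if the expected storage cost is infinite. Subtracting $\mu x$ prevents a high price level from making every policy look good. We write $\Gamma^*$ for the gain of the SDP policy, and assume that this policy has finite expected revenue, as it does when prices are bounded.

A *forecast curve* of horizon $H$ is a list of real numbers $f=(f_1,\dots,f_H)$. At stock $y_{-1}$ and price $f_0=p$, MPC solves

$$\max\Big\{\sum_{k=0}^{H}\big(f_k(y_{k-1}-y_k)-C(y_k)\big):\ y_{-1}\ge y_0\ge\dots\ge y_H=0\Big\}\tag{2}$$

and keeps $y_0$. For $H=\infty$ we take the limit of these decisions. The curve may be chosen knowing the distribution, $C$ and the initial stock. It is then reused in every period, so it does not depend on the current price or stock. Mean-forecast MPC is the case $H=1$, $f_1=\mu$.

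We make three contributions. First, we show that the *superquantile curve*, whose $k$th entry is the mean of the top $1/k$ of the price distribution, earns at least $\Gamma^*/2$. Second, we prove that no curve has a better guarantee, and obtain matching bounds for every finite horizon. Third, we raise the guarantee to $77/81$ for convex $c$, and to $63/64$ for quadratic $C$ with ample stock. Even in that last case, curves of a fixed finite horizon guarantee no positive fraction over all distributions.

## 2 Supporting theory

Let $G(p)=\mathbb E[(q-p)_+]$. Represent $q$ as $Q(U)$, with $U$ uniform on $(0,1)$ and $Q$ nonincreasing. For $t\ge1$ define

$$s(t)=t\int_0^{1/t}Q(v)\,dv,\qquad \xi(t)=Q(1/t),\qquad g(t)=G(\xi(t)).$$

The number $s(t)$ is a superquantile, or conditional value-at-risk. The superquantile curve is $f_k=s(k)$. Since $\int_0^{1/t}(Q-p)\le\int_0^1(Q-p)_+$, we have

$$s(t)\le p+tG(p),\quad\text{with equality if }\ \mathbb P(q>p)\le 1/t\le\mathbb P(q\ge p).\tag{3}$$

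This is the formula of Rockafellar and Uryasev (2002). Equality holds at $p=\xi(t)$, so $s$ is concave with supergradient $g$, and $s(t)=\mu+\int_1^tg$. The function $g$ is nonincreasing and tends to zero. It is bounded by $\mu-p_{\min}$, where $p_{\min}$ is the lower end of the support.

Put
$$\varphi(z)=|\{y\in(0,x):c(y)<z\}|,$$
which is $c^{-1}(z)$ capped at $x$. A nonincreasing function $W\ge0$ defines a *target policy* $x_n=\min\{x_{n-1},\varphi(W(q_n))\}$, whose gain we denote by $\Gamma(W)$. The SDP policy is the case $W=G$ (Keehan, Philpott, and Anderson, n.d., Theorem 3). For $a\ge0$ let

$$m_W(a)=\frac1{\mathbb P(W(q)\le a)},\qquad J_a(t)=s(t)-\mu-a(t-1)=\int_1^t(g-a).$$

**Lemma 1.** *Suppose that $W\le G$, or that there is a highest price, of positive probability, at which $W$ vanishes. Then*

$$\Gamma(W)=\int_0^xJ_{c(y)}\big(m_W(c(y))\big)\,dy=\int_0^x\!\!\int_1^\infty\big(g(t)-c(y)\big)\mathbf 1\{c(y)<W(\xi(t))\}\,dt\,dy.\tag{4}$$

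*If there is a highest price and $W$ is positive there, then $\Gamma(W)=-\infty$.*

*Proof.* Say that unit $y\in(0,x)$ is sold at time $\tau_y=\min\{n:x_n\le y\}$. Revenue is the integral of $q_{\tau_y}$ over the units sold, and storage cost is $\int_0^xc(y)(\tau_y-1)\,dy$.

A unit with $c(y)=a$ is sold at the first price satisfying $W(q)\le a$. These prices form an upper tail of probability $1/m$, where $m=m_W(a)$. If $m$ is finite, the unit fetches $s(m)$ and is stored for $m-1$ periods on average. Its gain is therefore $J_a(m)$. Moreover, $\{t>1:W(\xi(t))>a\}$ is $(1,m)$ up to an endpoint.

This gives (4) once integrability is checked. If $W\le G$, then $m_W(a)\le m_G(a)<\infty$ for $a>0$. Revenue is thus at most that of SDP, and every unit has nonnegative gain. In the second case both prices and $m_W$ are bounded.

Finally, if $W$ is positive at the highest price, a positive amount of stock is stored forever. □

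Observe that $m_G(a)$ maximises $J_a$, and that $J_a$ is strictly increasing on $[1,m_G(a)]$. In particular $\Gamma^*>0$.

Each unit faces the classical house-selling problem (MacQueen and Miller, 1960), and the usual argument confirms that $\Gamma^*$ is optimal. If $G(r)=a$, then $q_\tau\le r+\sum_{n\le\tau}(q_n-r)_+$. Wald's identity gives $\mathbb E[q_\tau-a\tau]\le r$ for every stopping time of finite mean. By (3), selling at the first price of at least $r$ attains this bound.

## 3 General storage costs

**Proposition 1.** *MPC with curve $f$ is the target policy with*

$$W_f(p)=\sup_{1\le k\le H}\frac{(f_k-p)_+}{k}.$$

*Moreover, $W_f\le G$ if and only if $f_k\le s(k)$ for every $k\le H$.*

*Proof.* Let $H$ be finite. A plan in (2) gives unit $y$ a selling date $k(y)\in\{0,\dots,H\}$, nonincreasing in $y$. Its value is $\int(f_{k(y)}-k(y)c(y))\,dy$. Since $c$ is strictly increasing, the pointwise maximiser is nonincreasing, and it is unique for all but finitely many $y$. It therefore solves (2).

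Up to these ties, unit $y$ is kept exactly when $f_k-kc(y)>p$ for some $k\ge1$, that is, when $c(y)<W_f(p)$. Monotone convergence covers $H=\infty$.

The inequality $W_f\le G$ says that $f_k\le p+kG(p)$ for all $p$ and $k$. By (3), the minimum of the right side over $p$ is $s(k)$. □

The superquantile curve is thus the highest curve whose target never exceeds that of SDP. A merchant who accepts only the top $1/k$ of prices waits $k$ periods on average and receives $s(k)$ on average. The curve presents this opportunity to the planner as a certain price at a certain date.

The robust interpretation of MPC carries over from the mean forecast to every finite curve. In the next statement only, prices may be negative or constant.

**Corollary 1.** *Let $H$ be finite. MPC with curve $f$ maximises the worst-case expected profit over all bounded price distributions satisfying $s(k)\ge f_k$ for $k\le H$. It is exactly SDP for one of these distributions, which has at most $H$ atoms.*

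*Proof.* The function $W_f$ is convex and piecewise linear, with slopes in $\{-1,-1/2,\dots,-1/H,0\}$. It has slope $-1$ far to the left and vanishes far to the right. Hence it is the function $G$ of a distribution $\mathbb P_f$ with at most $H$ atoms. By Proposition 1, $\mathbb P_f$ lies in the stated set and MPC is optimal for it.

A unit with marginal cost $a>0$ is sold at the first price of at least $z=\max_k(f_k-ka)$, and $W_f(z)=a$. Any distribution in the set has $G(z)\ge a$. With $m=1/\mathbb P(q\ge z)$, (3) shows that the unit earns $z+mG(z)-a(m-1)\ge z+a$. Equality holds under $\mathbb P_f$, so MPC and $\mathbb P_f$ form a saddle point. □

### 3.1 The guarantee

Write $\Gamma_H$ for the gain of MPC with $f_k=s(k)$, $k\le H$. For $1\le n\le t$ and $T\ge2$ define

$$\kappa(n,t)=\sqrt{nt}-\sqrt{(n-1)(t-1)},\qquad \rho(H,T)=\min\Big\{\frac12,\ \frac1{\kappa(\min\{H,T\},T)^2}\Big\}.$$

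If $t=\cosh^2u$ and $n=\cosh^2v$ with $u\ge v\ge0$, then $\kappa(n,t)=\cosh(u-v)$. Hence $\kappa(n,t)$ increases strictly in $t$ from $\kappa(n,n)=1$.

**Theorem 1.** *Every instance of the model satisfies $\Gamma_\infty\ge\Gamma^*/2$. If there is a highest price and its probability is at least $1/T$, where $T\ge2$, then $\Gamma_H\ge\rho(H,T)\Gamma^*$ for $1\le H\le\infty$.*

*Proof.* By Lemma 1 it suffices to treat one marginal cost $a>0$. Write $J=J_a$, $t=m_G(a)$ and $m=m_{W_f}(a)\le t$. We may assume $t>1$, since otherwise both gains vanish.

MPC sells the unit at the first price of at least $z=\sup_k(f_k-ka)$. Put $j=z+a-\mu$. By (3),

$$J(t')-j=s(t')-at'-z\le t'(G(z)-a)\qquad(t'\ge1),$$

with equality at $t'=m$. Comparing $t'=m$ with $t'=t$ yields

$$J(m)\ge\frac mtJ(t)+\Big(1-\frac mt\Big)j.\tag{5}$$

Let $n=\min\{H,\lfloor t\rfloor\}$. Since $f_k=s(k)$, we have $j=\sup_{k\le H}J(k)\ge J(n)\ge0$. We claim that

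$$J(t)\le\kappa(n,t)^2J(m).\tag{6}$$

If $n=1$, this follows from (5), because $m\ge1$ and $\kappa(1,t)^2=t$.

If $n\ge2$, then (5) gives $J(m)\ge J(n)$, so $m\ge n$ by strict monotonicity. Concavity and $J(1)=0$ now give $j\ge J(n)\ge\frac{n-1}{m-1}J(m)$. Substituting in (5),

$$\frac{J(t)}{J(m)}\le\frac{nt}{m}-\frac{(n-1)(t-1)}{m-1}\le\kappa(n,t)^2.\tag{7}$$

The last step is the Cauchy–Schwarz inequality $X^2/m\le(X-Y)^2+Y^2/(m-1)$, with $X=\sqrt{nt}$ and $Y=\sqrt{(n-1)(t-1)}$. This proves (6).

If $n=\lfloor t\rfloor$, as always happens when $H=\infty$, then

$$\kappa(n,t)^2\le\kappa(n,n+1)^2=\frac{4n}{(\sqrt{n+1}+\sqrt{n-1})^2}\le2.$$

Otherwise $n=H<t$. SDP sells everything at the highest price, so $t\le T$ and $\kappa(n,t)\le\kappa(H,T)$. □

For the mean forecast the guarantee is $\rho(1,T)=1/T$. The full guarantee of one half is reached exactly when $\sqrt T\le\sqrt{2H}+\sqrt{H-1}$.

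The bound also tolerates estimation error. We lower every sample by $\theta$, as in the robust policy of Keehan, Philpott, and Anderson (n.d.).

**Corollary 2.** *Suppose the empirical quantile function of $N$ samples is within $\theta$ of the true one almost everywhere, and let $\hat s$ be the empirical superquantile. The curve $f_k=\hat s(k)-\theta$, $k\le N$, has out-of-sample gain at least $\Gamma^*/2-2\theta x$.*

*Proof.* Since $\hat s(k)$ is constant for $k\ge N$, extending the curve to all $k$ leaves $W_f$ unchanged. We have $s(k)-2\theta\le f_k\le s(k)$, so (5) holds with $j\ge J(\lfloor t\rfloor)-2\theta$. If $t<2$, then $m/t\ge1/2$. If $t\ge2$, concavity gives $J(\lfloor t\rfloor)\ge J(t)/2$. In either case $J(m)\ge J(t)/2-2\theta$, and we integrate over the units. □

### 3.2 No curve has a better guarantee

The superquantile curve ignores $C$ and $x$. Knowing them does not improve the worst case.

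**Theorem 2.** *Let $T\ge2$, $1\le H\le\infty$ and $\varepsilon>0$. There is an instance with three prices, the highest having probability at least $1/T$, in which every forecast curve of horizon $H$ has gain at most $(\rho(H,T)+\varepsilon)\Gamma^*$.*

*Proof.* Write $\rho=\rho(H,T)$. If $\rho<1/2$, then $H<T$, and we take $(n,t)=(H,T)$. If $\rho=1/2$, we take $n=1$ and $t\in(1,2)$ with $1/t<\rho+\varepsilon$. In both cases $\kappa(n,t)^{-2}<\rho+\varepsilon$. For $m>1$ consider

$$R(m)=\frac{nt}{m}-\frac{(n-1)(t-1)}{m-1}=1+\frac{(t-m)(m-n)}{m(m-1)}.$$

If $n=1$, then $R(m)\to\kappa(1,t)^2$ as $m\downarrow1$. If $n\ge2$, the second inequality in (7) is tight at $m=X/(X-Y)$, and this point lies in $(n,t)$ because $R(m)>1$ there. We can therefore fix $m\in(n,t)$ with $1/R(m)<\rho+\varepsilon$.

*The prices.* Take prices $0$, $m$ and $\bar p=m+tb$, where $b>0$, with $\mathbb P(q\ge m)=1/m$ and $\mathbb P(q=\bar p)=1/t$. Then $g$ equals $b+1$ on $(1,m)$, equals $b$ on $(m,t)$, and vanishes afterwards.

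Put $a_0=b+1-m/n<b$. Choose $b$ so large that $a_0>0$ and, in the case $\rho=1/2$, also $a_0\ge tb/2$. The latter is possible because $t<2$. Direct integration gives

$$J_{a_0}(m)=\frac{m(m-1)}n,\qquad J_{a_0}(t)=R(m)J_{a_0}(m).$$

For any $\eta>0$ and any curve of horizon $H$,

$$W_f(\bar p)=0\ \text{ and }\ W_f(0)\le b+1+2\eta\quad\Longrightarrow\quad W_f(m)\le a_0+2\eta.\tag{8}$$

Indeed, for $k\le n$ we have $(f_k-m)/k\le b+1+2\eta-m/n$. Indices $k>n$ occur only when $\rho=1/2$, and then $(f_k-m)/k\le(\bar p-m)/2\le a_0$.

*The cost.* Let $\mathcal U[\cdot,\cdot]$ denote the uniform probability measure on an interval. For $\eta<(b-a_0)/3$ and $K>0$ set

$$\lambda=\mathcal U[a_0+2\eta,\,a_0+3\eta]+\eta\,\mathcal U[0,\,b+1+2\eta]+K\,\mathcal U[b+1+\eta,\,b+1+2\eta].$$

Let $x$ be the total mass of $\lambda$. Let $c$ be the inverse of $a\mapsto\lambda([0,a])$ on $[0,x]$, continued with slope one beyond $x$. Then $c$ is continuous and strictly increasing, $c(0)=0$, and the marginal costs of the units are distributed according to $\lambda$.

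The third component contributes nothing to $\Gamma^*$. Thus $\Gamma^*$ is independent of $K$ and tends to $J_{a_0}(t)$ as $\eta\to0$. Choose $K$ with $K(m-1)\eta\ge\Gamma^*$.

*The curves.* Every curve falls into one of three cases.

- If $W_f(\bar p)>0$, its gain is $-\infty$.
- If $W_f(\bar p)=0$ and $W_f(0)>b+1+2\eta$, every unit in the third component is kept at price $0$. Each such unit gains at most $-(m-1)\eta$, so the total gain is at most $\Gamma^*-K(m-1)\eta\le0$.
- Otherwise (8) applies, and every unit in the first component is sold at price $m$. That component gains at most $J_{a_0}(m)$. The second gains at most $\eta J_0(t)$, and the third at most zero.

Every curve therefore gains at most $J_{a_0}(m)+\eta J_0(t)$. The ratio of this bound to $\Gamma^*$ tends to $1/R(m)<\rho+\varepsilon$ as $\eta\to0$. □

It matters that the curve is fixed. The price-dependent forecast $f_1=p+G(p)$ reproduces SDP, simply by writing the SDP target into the forecast at each state.

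## 4 Convex marginal storage costs

The marginal cost in Theorem 2 is nearly a step function. We now show that the loss is much smaller when $c$ is convex, which includes $C(y)=y^\gamma$ for every $\gamma\ge2$. The constants come from the following inequality.

**Lemma 2.** *Let $L>0$, let $h:(0,1)\to[0,L]$ be nonincreasing, and let $M\ge0$. Put $e=\min\{A,B\}$, where*

$$A(\sigma)=M+\int_0^\sigma\big(h(v)-h(\sigma)\big)dv,\qquad B(\sigma)=\frac12\int_\sigma^1\big(h(\sigma)-h(v)\big)dv.$$

*Then $27\int_0^1e^2\le\int_0^1h^2+2LM$. If $M=0$, then $64\int_0^1e^2\le\int_0^1h^2$.*

*Proof.* By bounded almost-everywhere approximation, we may assume that $h$ is smooth on $[0,1]$ with $h'<0$. Subtracting $h(1)$ leaves $e$ unchanged and does not increase $\int h^2$, so assume $h(1)=0$. We have

$$A'=-\sigma h',\qquad B'=\tfrac12(1-\sigma)h'.$$

If $M>B(0)$, lowering $M$ to $B(0)$ leaves $e=B$ unchanged. We may thus assume that $A$ and $B$ meet at a unique point $\sigma_0$, with common value $Y>0$.

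Define $\alpha(y)$ by $A(\alpha(y))=y$ for $M<y<Y$, and $\beta(y)$ by $B(1-\beta(y))=y$ for $0<y<Y$. Under these substitutions the measure $-h'\,d\sigma$ becomes $dy/\alpha$ to the left of $\sigma_0$ and $2\,dy/\beta$ to its right. Hence

$$h(\sigma_0)=\int_0^Y\frac{2\,dy}{\beta},\qquad h(\alpha(y))=h(\sigma_0)+\int_y^Y\frac{dv}{\alpha(v)}.$$

Also $B(\sigma)\le(1-\sigma)h(\sigma)/2$, so $h(1-\beta(y))\ge2y/\beta(y)$. Integrating by parts and then using Fubini's theorem,

$$\begin{aligned}\int_0^1h^2&=\int_0^12\sigma h\,(-h')\,d\sigma=\int_M^Y2h(\alpha)\,dy+\int_0^Y\frac{4(1-\beta)}{\beta}h(1-\beta)\,dy\\&\ge2(Y-M)h(\sigma_0)+\int_M^Y\frac{2(y-M)}{\alpha}\,dy+\int_0^Y2y\,\frac{4(1-\beta)}{\beta^2}\,dy.\end{aligned}$$

Since $1/\beta$ is decreasing, Chebyshev's integral inequality gives $2Yh(\sigma_0)\ge\int_0^Y2y\,(4/\beta)\,dy$. As $h(\sigma_0)\le L$, we obtain

$$\int_0^1h^2+2LM\ge\int_M^Y\frac{2(y-M)}{\alpha}\,dy+\int_0^Y2y\,\frac4{\beta^2}\,dy.\tag{9}$$

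We compare (9) with $\int_0^1e^2=\int_0^Y2y\,|\{e>y\}|\,dy$. The set $\{e>y\}$ has length at most $1-\beta$, and $4/\beta^2\ge27(1-\beta)$. This proves the first claim.

When $M=0$ the length is $1-\alpha-\beta$. The arithmetic–geometric mean inequality gives $1/\alpha+64\alpha\ge16$ and $4/\beta^2+32\beta+32\beta\ge48$. Adding these gives $1/\alpha+4/\beta^2\ge64(1-\alpha-\beta)$, which proves the second claim. □

**Theorem 3.**

*(i) If $c$ is convex on $[0,x]$, then $\Gamma_\infty\ge\frac{77}{81}\Gamma^*$.*

*(ii) If $C(y)=y^2/2$ and $x\ge\mu-p_{\min}$, then $\Gamma^*=\frac12\operatorname{Var}(q)$ and $\Gamma_\infty\ge\frac{63}{64}\Gamma^*$. Equality holds when the prices are $0,3,5$ with probabilities $\frac19,\frac29,\frac23$.*

*Proof.* Let $f$ be the infinite superquantile curve, and put $\delta(t)=g(t)-W_f(\xi(t))\ge0$. Since $\xi(t)=s(t)-tg(t)$, every integer $i\ge1$ satisfies

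$$\delta(t)\le g(t)-\frac{s(i)-\xi(t)}i=\frac1i\int_i^t\big(g(v)-g(t)\big)dv.$$

Fix an integer $k\ge1$ and set $h(\sigma)=g(k+\sigma)$. Taking $i=k$ and $i=k+1$ gives

$$\delta(k+\sigma)\le\min\{A(\sigma),B(\sigma)\},\tag{10}$$

where $A$ and $B$ are formed from $h$ with $M=0$.

Suppose first that $c(y)=y$ and the stock is $L$. Denote the optimal gain by $S(L)$ and the shortfall of MPC by $D(L)$. Integrating (4) over $y$ gives

$$2S(L)=\int_1^\infty\big(g^2-(g-L)_+^2\big)dt,\qquad 2D(L)=\int_1^\infty\big(\delta^2-(g-L)_+^2\big)_+dt.\tag{11}$$

*Part (ii).* Here $g\le L=x$. Applying (10) and Lemma 2 on each interval $(k,k+1)$ and summing gives $64D(L)\le S(L)$.

To evaluate $S(L)$, note that $g(t)^2=\int_{\xi(t)}^\infty2G(p)\mathbb P(q>p)\,dp$. When $\mathbb P(q>p)>0$, the set $\{t\ge1:\xi(t)\le p\}$ has length $\mathbb P(q\le p)/\mathbb P(q>p)$. Therefore

$$\int_1^\infty g^2\,dt=2\int G(p)\mathbb P(q\le p)\,dp=\mathbb E[(q_1-q_2)_+^2]=\operatorname{Var}(q).$$

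In the stated example the variance is $8/3$ and the curve is $(4,5,5,\dots)$. The only nonzero value of $\delta$ is $G(3)-W_f(3)=1/3$, taken on $(9/8,3/2)$. Thus $2D(L)=1/24=\operatorname{Var}(q)/64$.

*Part (i).* Let $L>0$ be arbitrary, and on each interval write $h=\tilde h+d$, where $\tilde h=\min\{h,L\}$. Form $\tilde A$, $\tilde B$ and $\tilde e$ from $\tilde h$ with $M=\int_0^1d$. Then $A\le\tilde A$ and $B\le\tilde B+d/2$. By (10) and Cauchy–Schwarz,

$$\delta^2\le(\tilde e+d/2)^2\le\tfrac43\tilde e^2+d^2.$$

Lemma 2 and the identity $\tilde h^2+2Ld=h^2-d^2$ now yield

$$\int_0^1(\delta^2-d^2)_+\le\frac4{81}\Big(\int_0^1\tilde h^2+2LM\Big)=\frac4{81}\int_0^1(h^2-d^2).$$

Summing over the intervals shows that $D(L)\le\frac4{81}S(L)$ for every $L$.

Finally, let $c$ be convex on $[0,x]$. Then $\varphi$ is continuous and concave on $[0,\infty)$, so the marginal costs of the units have a nonincreasing density $\varphi'$. This density vanishes beyond $c(x)$. Hence $\varphi'(a)=\int\mathbf 1\{a<L\}\,\nu(dL)$ almost everywhere, for some measure $\nu\ge0$. By (4) and Tonelli's theorem,

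$$\Gamma^*-\Gamma_\infty=\int D\,d\nu\le\frac4{81}\int S\,d\nu=\frac4{81}\Gamma^*.\qquad\square$$

We do not know the best constant in part (i), but it is at most $26/27$. To see this, take $C(y)=y^2/2$, $x=1$ and $0<\eta<1/3$. Use prices $0$, $p_2=(1+\eta)/(3\eta)$ and $p_2+4/3$, with $\mathbb P(q\ge p_2)=1/(1+\eta)$ and $\mathbb P(q>p_2)=3/4$. Then (11) gives $2S(1)=1$ and $2D(1)=(1-3\eta)/27$.

### 4.1 The need for a long horizon

If the highest price has probability at least $1/H$, then $s$ is constant beyond $H$, so $\Gamma_H=\Gamma_\infty$. In particular, horizon $N$ suffices when the price distribution is the empirical distribution of $N$ samples. No single finite horizon serves all distributions, even in the setting of Theorem 3(ii).

**Proposition 2.** *Let $C(y)=y^2/2$ and $x=1$. For every finite $H$ and every $\varepsilon>0$, there is a bounded price distribution with $\mu-p_{\min}\le1$ under which every curve of horizon $H$ has gain at most $\varepsilon\Gamma^*$.*

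*Proof.* Take $q=\min\{U^{-1/2},\bar p\}$ with $\bar p>1$. Then $g(t)=(t^{-1/2}-1/\bar p)_+$ and $\mu-p_{\min}=1-1/\bar p$. Thus $\Gamma^*=\frac12\int g^2\to\infty$ as $\bar p\to\infty$.

Given a curve, let $z=\max_kf_k$. The gain is $-\infty$ if $z>\bar p$, and zero if $z\le1$. Otherwise (4) gives

$$2\Gamma(W_f)=\int_1^{z^2}\Big(g(t)^2-\big(g(t)-\varphi(W_f(\sqrt t))\big)^2\Big)dt.$$

Whenever $2\le\sqrt t\le z-H$, we have $W_f(\sqrt t)\ge1$ and $g(t)\le1/2$. It follows that

$$2\Gamma(W_f)\le2\log z-\tfrac14\big((z-H)_+^2-4\big)_+.$$

The right side has an upper bound that depends only on $H$. □

A constant curve of any length acts like a curve of horizon one. Proposition 2 therefore also rules out repairing the mean forecast by adding a premium to it.

As an illustration, take prices uniform on $[10,50]$ and an initial stock of $50$, as in the simulations of Keehan, Philpott, and Anderson (n.d.), with $C(y)=y^2/2$. By (4), MPC with the true mean earns the fraction $12\log2-15/2\approx81.8\%$ of the optimal gain. The superquantile curve is $f_k=50-20/k$, and Theorem 3 guarantees it more than $98.4\%$. For unit-mean exponential prices with the same cost and stock, the mean forecast earns $6-2\exp(1)\approx56.3\%$. The curve $f_k=1+\log k$ again earns more than $98.4\%$.

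## 5 Conclusion

In the selling problem (1), planning against a fixed deterministic curve costs exactly half of the optimal gain in the worst case. It costs less than five per cent when the marginal storage cost is convex, whereas the mean forecast can forfeit almost all of the gain even for quadratic cost. One curve achieves both guarantees without using the storage cost or the stock level. That curve rises with the lead time although prices have no trend, because it represents the value of being able to refuse low offers.

The sharp constant for this curve under convex marginal costs lies between $77/81$ and $26/27$ and remains open. We have not treated discounting, production inflows or serially dependent prices.

## References

Anand, A. S., A. B. Kordabad, M. Zanon, and S. Gros (2024). "Optimality Conditions for Model Predictive Control: Rethinking Predictive Model Design". arXiv:2412.18268.

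Homem-de-Mello, T., J. Valencia, F. Lagos, and G. Lagos (2024). "Forecasting Outside the Box: Application-Driven Optimal Pointwise Forecasts for Stochastic Optimization". Preprint.

Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (n.d.). "Model predictive control and distributionally robust stochastic dynamic programming". Manuscript.

Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (2025). "On the Out-of-Sample Performance of Stochastic Dynamic Programming and Model Predictive Control". arXiv:2506.23097.

MacQueen, J. and R. G. Miller (1960). "Optimal Persistence Policies". In: *Operations Research* 8.3, pp. 362–380.

Peršak, E. and M. F. Anjos (2024). "Decision-Focused Forecasting: A Differentiable Multistage Optimisation Architecture". arXiv:2405.14719.

Rockafellar, R. T. and S. Uryasev (2002). "Conditional Value-at-Risk for General Loss Distributions". In: *Journal of Banking & Finance* 26.7, pp. 1443–1471.

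Secomandi, N. (2015). "Merchant Commodity Storage Practice Revisited". In: *Operations Research* 63.5. DOI: 10.1287/opre.2015.1407.

Wu, O. Q., D. D. Wang, and Z. Qin (2012). "Seasonal Energy Storage Operations with Limited Flexibility: The Price-Adjusted Rolling Intrinsic Policy". In: *Manufacturing & Service Operations Management* 14.3. DOI: 10.1287/msom.1120.0386.
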